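# PhaseLift with random binary masks: recovery of all identifiable signals and the low-rank cost surface

Claude

*Autonomous unpublished manuscript*

**Abstract** Masks whose pixels are either open or opaque are easy to build, but they fall outside the usual theory of PhaseLift for random coded diffraction patterns. Huang, Gallivan and Zhang asked how such masks affect the cost surface of low-rank methods. This paper treats $L$ independent uniform 0/1 masks, together with the fully open mask, on a periodic grid of $n$ pixels with arbitrary side lengths. If $L\ge C\log n$, then with high probability PhaseLift recovers simultaneously every complex signal that real masks can identify. No binary design does so with fewer than $\log_2 n$ masks.

For the factorization $X=YY^*$ with $p$ columns, suppose that $n$ is odd or that a fixed share of the signal's energy lies outside every set of pixels differing by half periods. For exact data, every second-order stationary point then gives the true signal. This holds once $p$ exceeds a constant for an intensity-weighted least-squares cost, and once $p$ is of order $\log^5 n$ for the unweighted cost with $L$ of order $\log n$. Error bounds for noisy data are also given. At the solution, the weighted cost has a bounded condition number for the same signals. The unweighted cost has condition number at least of order $n$ for nonnegative images whose mean carries a fixed share of the energy.

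**Keywords** Phase retrieval · PhaseLift · Binary masks · Low-rank optimization · Second-order stationary points

## 1 Introduction

In phase retrieval with masks, an unknown array $x$ of $n$ complex numbers is multiplied entrywise by several known masks, and only the squared moduli of the Fourier transforms of the products are recorded. The data are linear in $xx^*$. PhaseLift [CESV13] therefore fits them by a Hermitian positive semidefinite matrix $X$.

For random masks, exact recovery was proved with $O(\log^4 n)$ masks in [CLS15], with $O(\log^2 n)$ masks in [GKK17], and at the optimal sampling rate in [HL26]. To the author's knowledge, these results concern a signal fixed before the masks are drawn, and centered mask entries satisfying moment conditions that 0/1 entries violate. For real masks, [GKK17] also takes $n$ odd. Among designed masks, $O(\log n)$ structured complex masks determine every signal [BCM14], and a few simple masks suffice for convex recovery of almost every one-dimensional signal [JEH15].

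The matrix $X$ is too large to store for images. Following [BM03], Huang, Gallivan and Zhang [HGZ15] write $X=YY^*$ with $Y\in\mathbb C^{n\times p}$, start from $p>1$, and lower the rank during a Riemannian iteration. They note that no theorem forces this process to reach the rank-one solution. They also find it much slower and less accurate with binary masks than with Gaussian masks. Their Section 6.5 asks for an understanding of the binary-mask cost surface, its minima, and its effect on convergence.

The closest results on cost surfaces are those of McRae [McR25], for general semidefinite measurements, and of Cai, Jin, Wu and Xia [CJWX26], who show that $p=O(\log^5 n)$ suffices in a random coded diffraction model. Binary masks present two further difficulties. Their nonzero mean produces intensities as large as order $n$ times the average, in which case the argument of [McR25] requires $p$ of order $n$. Also, when a side of the grid is even, part of $X$ is invisible to every real mask.

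This paper proves three results for $L\ge C\log n$ random binary masks and the open mask. Each holds with high probability for all signals at once. The quantity $\gamma(x)$, defined in Section 3.2, equals $1$ for odd $n$. For a $256\times256$ image it is the smallest share of the energy lying outside four pixels that differ by half periods.

1. PhaseLift recovers every signal apart from an explicit family that no real masks can identify. This remains true after a small constant fraction of the data is deleted arbitrarily. Recovery is stable, with a constant of order $1/\gamma(x)$ (Theorem 1).
2. If $\gamma(x)>0$ and the data are exact, every second-order stationary point satisfies $YY^*=xx^*$. This holds for $p\ge C/\gamma(x)^2$ with an intensity-weighted cost. With the unweighted cost of [HGZ15] it holds for $p\ge CL^2\log^3(nL)/\gamma(x)^2$ (Theorem 2).
3. The Riemannian Hessian at the rank-one solution has condition number $O(1/\gamma(x)^2)$ for the weighted cost. For the unweighted cost it is at least of order $n$ on nonnegative images with a substantial mean (Theorem 3).

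The main probabilistic tool is a law of large numbers that is uniform over signals and needs only $O(\log n)$ masks. A law of this kind for Gaussian masks, with a higher power of $\log n$, is due to Cherapanamjeri and Nelson [CN22]. The proof here uses Marton's coupling [Mar86] and bounds the information carried by a data-dependent signal, in the spirit of [RZ16, AAV18].

Section 2 fixes notation and Section 3 describes the model. Recovery is proved in Section 4 and the cost surface is studied in Section 5. Section 6 records what remains open.

## 2 Notation

The pixels form the group $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_s}$ of order $n\ge2$, and $\chi$ ranges over its $n$ characters. For $x\in\mathbb C^G$ and $B\subseteq G$, the vector $x_B$ agrees with $x$ on $B$ and vanishes elsewhere. The entrywise conjugate of $x$ is $\bar x$. The cone of $n\times n$ Hermitian positive semidefinite matrices is $\mathcal D_n$.

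The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the trace norm. An arithmetic mean is written $\operatorname{avg}$, and $\psi(t)=\exp(t\sqrt{-1})$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Besides the bounded differences inequality [BLM13], two standard facts are used.

**(F1)** [Mar86] A probability measure $\nu$ on $\{0,1\}^L$ can be coupled with the uniform measure so that the expected Hamming distance is at most $\sqrt{L\kappa/2}$, where $\kappa=\sum_v\nu(v)\log(2^L\nu(v))$.

**(F2)** If $q$ is a real or complex polynomial in independent uniform bits, then $|q|\ge\frac12(\mathbb E|q|^2)^{1/2}$ with probability at least $1/16$ in degree one, and at least $1/144$ in degree two. This follows from the Paley–Zygmund inequality and Bonami's bound $\mathbb E|q|^4\le 9^{\deg q}(\mathbb E|q|^2)^2$ [OD14].

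## 3 PhaseLift with Binary Masks

### 3.1 Measurements and Cost Functions

As in [HGZ15], the mask $d_0$ is identically one, and $d_1,\dots,d_L$ are independent and uniform on $\{0,1\}^G$. There are $m=(L+1)n$ measurements, indexed by $i=(l,\chi)$ and defined by

$$a_i^*z=\sum_{j\in G}d_{lj}\chi(j)z_j,\qquad \mathcal A(X)_i=a_i^*Xa_i .$$

For every $l$, Parseval's identity gives

$$\operatorname{avg}_\chi|a_{l\chi}^*z|^2=\sum_j d_{lj}|z_j|^2\le\|z\|^2. \tag{3.1}$$

The symbol $a$ denotes the measurement vector of an independent uniform mask and an independent uniform character. Thus $\mathbb E\,a^*Xa=\frac12\operatorname{tr}X$.

The data are $b=\mathcal A(xx^*)+\epsilon$ with $x\neq0$. They are assumed nonnegative and not all zero, and $b_{\rm av}=\operatorname{avg}_i b_i$. The convex and factored costs are

$$H(X)=\tfrac12\|\mathcal A(X)-b\|_w^2,\qquad F_p(Y)=H(YY^*),\qquad \|v\|_w^2=\operatorname{avg}_i w_iv_i^2 .$$

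Two choices of weights are considered.

- The *unweighted cost* has $w_i=1$. Up to scaling, it is the cost of [HGZ15, Section 6.1] without the trace penalty.
- The *weighted cost* has $w_i=b_{\rm av}/(b_i+b_{\rm av})$. It is the unpenalized form of [HGZ15, (3.6)] with variances proportional to $b_i+b_{\rm av}$. Related quotients were studied for Gaussian measurement vectors in [CHLW22].

In both cases $\operatorname{avg}_i w_i^{-1}\le2$, so

$$\operatorname{avg}_i|v_i|\le\sqrt2\,\|v\|_w. \tag{3.2}$$

### 3.2 Limits of Identifiability

Two single-pixel signals of equal modulus give the same data if every mask agrees at the two pixels. Hence any binary design that identifies all single-pixel signals needs at least $\log_2n$ masks.

There is a second obstruction. For any real mask $d$ and Hermitian $X$, the measurement at $\chi$ equals

$$\sum_{j,k}d_jd_k\operatorname{Re}\big(\chi(j-k)X_{jk}\big). \tag{3.3}$$

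Let $G_2=\{g\in G:2g=0\}$. It has at most $2^s$ elements, and "coset" always means a coset of $G_2$. Let $\mathcal N$ be the space of purely imaginary Hermitian matrices that are block diagonal with respect to the cosets. Characters are real on $G_2$, so (3.3) vanishes on $\mathcal N$. The orthogonal projection onto $\mathcal N^\perp$, denoted $\mathcal P$, deletes the imaginary parts of the diagonal blocks.

**Definition 1** A signal $x$ is *ambiguous* if it is supported on one coset and $x,\bar x$ are linearly independent. Set $\gamma(x)=1$ if $n$ is odd, and otherwise set

$$\gamma(x)=\min_{\text{cosets }B}\frac{\|x-x_B\|^2}{\|x\|^2}.$$

For ambiguous $x$, the matrix $xx^*-\bar x\bar x^*$ is a nonzero element of $\mathcal N$. No collection of real masks distinguishes $x$ from $\bar x$. For odd $n$, $\mathcal N=\{0\}$ and no signal is ambiguous.

## 4 Theoretical Results

Section 4.1 compares the sampled masks with their distribution. Section 4.2 describes the matrices $X-xx^*$ modulo $\mathcal N$, and Section 4.3 shows that one random measurement detects them. These facts are combined in Section 4.4.

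### 4.1 A Uniform Law of Large Numbers

Define

$$\Phi(z)=\mathbb E\,\psi(\operatorname{Re}a^*z),\qquad \Phi_L(z)=\operatorname{avg}_{l\ge1,\chi}\psi(\operatorname{Re}a_{l\chi}^*z).$$

**Lemma 1** *For every $R>0$,*

$$\mathbb E\sup_{\|z\|\le R}|\Phi_L(z)-\Phi(z)|\le CR\left(\frac{\log(nL)}{L}\right)^{1/4}.$$

*Proof* Both functions are 1-Lipschitz by (3.1). Round real and imaginary parts toward zero to multiples of $R/(nL)$. This moves $z$ by at most $2R/L$, so it suffices to take the supremum over the resulting finite set. Let $z$ be a maximizer, chosen as a function of the masks.

*Step 1: revealing the maximizer.* List the pixels as $j_1,\dots,j_n$ so that $\sigma_t=|z_{j_t}|^2$ is nonincreasing, with ties broken by a fixed rule. Put

$$U_t=(j_t,z_{j_t}),\qquad V_t=(d_{lj_t})_{l=1}^L .$$

Each $U_t$ takes at most $J=9n^3L^2$ values. Reveal $U_1,V_1,U_2,V_2,\dots$ in this order. Let $\pi_t$ and $\nu_t$ be the conditional laws of $U_t$ and $V_t$, each given everything revealed before it.

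A possible history through $V_k$ prescribes all $L$ masks at $k$ specified pixels. Its probability is therefore at most $2^{-kL}$. That probability equals $\prod_{t\le k}\pi_t(U_t)\nu_t(V_t)$. Hence, for every outcome and every $k$,

$$\sum_{t\le k}\log\big(2^L\nu_t(V_t)\big)\le\sum_{t\le k}\log\frac1{\pi_t(U_t)}.$$

Multiply by $\sigma_k-\sigma_{k+1}\ge0$, where $\sigma_{n+1}=0$, and sum over $k$. This gives

$$\sum_t\sigma_t\log\big(2^L\nu_t(V_t)\big)\le\sum_t\sigma_t\log\frac1{\pi_t(U_t)}\le R^2\log\sum_t\frac1{\pi_t(U_t)} .$$

Let $\kappa_t=\sum_v\nu_t(v)\log(2^L\nu_t(v))$. The weight $\sigma_t$ is known before $V_t$ is revealed, and $\mathbb E[1/\pi_t(U_t)]\le J$. Taking expectations and using Jensen's inequality yields

$$\mathbb E\sum_t\sigma_t\kappa_t\le R^2\log(nJ). \tag{4.1}$$

*Step 2: replacing the masks.* Apply (F1) to each $\nu_t$, with fresh auxiliary randomness, to obtain $V_t'\in\{0,1\}^L$. Let $\mathcal F_t$ be generated by $U_1,\dots,U_t$, by $V_1,\dots,V_{t-1}$, and by the earlier auxiliary randomness. Given $\mathcal F_t$, the law of $V_t$ is still $\nu_t$. Thus $V'_t$ is conditionally uniform, and its expected Hamming distance from $V_t$ is at most $\sqrt{L\kappa_t/2}$.

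Define masks $d'_{lj_t}=V'_{tl}$, and let $\Phi_L'$ be the corresponding empirical mean. By Parseval's identity,

$$|\Phi_L(z)-\Phi_L'(z)|^2\le\frac1L\sum_{l,t}\sigma_t|V_{tl}-V'_{tl}|.$$

The Cauchy–Schwarz inequality and (4.1) give

$$\mathbb E|\Phi_L(z)-\Phi'_L(z)|^2\le \mathbb E\sum_t\sigma_t\sqrt{\frac{\kappa_t}{2L}}\le R^2\sqrt{\frac{\log(nJ)}{2L}}. \tag{4.2}$$

*Step 3: averaging the new masks.* Fix $\chi$. The number $\theta_t=\operatorname{Re}(\chi(j_t)z_{j_t})$ is $\mathcal F_t$-measurable. Put $\phi_t=(1+\psi(\theta_t))/2$ and

$$D_t=\operatorname{avg}_{l\ge1}\prod_{k\le t}\psi(V'_{kl}\theta_k)-\prod_{k\le t}\phi_k .$$

Then $D_0=0$ and

$$D_t=\phi_tD_{t-1}+(\psi(\theta_t)-1)\operatorname{avg}_{l\ge1}\Big[(V'_{tl}-\tfrac12)\prod_{k<t}\psi(V'_{kl}\theta_k)\Big].$$

Given $\mathcal F_t$, the terms in the last average are independent and centered, with modulus $1/2$. Therefore

$$\mathbb E|D_t|^2\le\mathbb E|D_{t-1}|^2+\frac{\mathbb E\theta_t^2}{4L},\qquad\text{and so}\qquad \mathbb E|D_n|^2\le \frac{R^2}{4L}.$$

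Finally, $\Phi_L'(z)-\Phi(z)=\operatorname{avg}_\chi D_n$. Combining this with (4.2) proves the lemma. ∎

The next lemma passes from vectors to matrices of arbitrary rank.

**Lemma 2** *For each $\delta>0$ there are $C_\delta,c_\delta>0$ with the following property. If $L\ge C_\delta\log n$, then with probability at least $1-e^{-c_\delta L}$, every $W\in\mathcal D_n$ with $\operatorname{tr}W\le2$ satisfies*

$$\Big|\operatorname{avg}_{l\ge1,\chi}e^{-a_{l\chi}^*Wa_{l\chi}}-\mathbb E\,e^{-a^*Wa}\Big|\le\delta .$$

*Proof* Set $R^2=32/\delta$. For large $C_\delta$, the supremum in Lemma 1 has mean at most $\delta/4$. Changing one mask changes it by at most $2/L$. It is therefore at most $\delta/2$ with probability at least $1-e^{-\delta^2L/32}$.

Let $z$ be a circular complex Gaussian vector with covariance $4W$. Then $e^{-v^*Wv}=\mathbb E_z\psi(\operatorname{Re}v^*z)$ for every $v$. The difference in the statement is thus $\mathbb E_z[\Phi_L(z)-\Phi(z)]$. Its modulus is at most $\delta/2+2\,\mathbb P(\|z\|>R)\le\delta$, since $\mathbb E\|z\|^2\le8$. ∎

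### 4.2 Structure of the Error Matrix

Near an ambiguous signal, the invisible part of $X-xx^*$ can be arbitrarily larger than its visible part. Lemma 3 confines the troublesome part to a single coset.

**Lemma 3** *Let $X\in\mathcal D_n$, $\Delta=X-xx^*$ and $h=\|\mathcal P\Delta\|_F$. There are a coset $B$ and Hermitian matrices $W,E,N$ such that*

$$\Delta=W+E+N,\qquad W\succeq0,\qquad\|E\|_*\le5h,$$

*and $N\in\mathcal N$ is supported on $B\times B$. With $\rho=\operatorname{tr}W+5h$,*

$$\|x-x_B\|^2\|N\|_*\le2\rho\|x\|^2,\qquad\gamma(x)\|\Delta\|_*\le3\rho. \tag{4.3}$$

*Proof* The matrix $\Delta$ is positive semidefinite on $x^\perp$, so every compression of it has at most one negative eigenvalue. Its part outside the diagonal coset blocks has Frobenius norm at most $h$.

Choose $B$ so that the diagonal block $\Delta_B$ has the least smallest eigenvalue. Let $\Delta'$ be the principal submatrix on the remaining pixels, if there are any. The first claim is that $\Delta'\succeq-2hI$.

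The matrix $\Delta_B\oplus\Delta'$ is within $h$ of $\Delta$ in operator norm. It therefore has at most one eigenvalue below $-h$. If $\Delta'$ has none, the claim holds. Otherwise $\Delta_B\succeq-hI$. By the choice of $B$, all diagonal blocks then satisfy this bound, and the claim follows again.

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{x_B,\bar x_B\}$, and put $Q=I-\Pi$. The matrix $\Pi$ is real, is supported on $B\times B$, and has rank at most two.

The range of $Q$ is the orthogonal sum of a subspace of $\mathbb C^B\cap x^\perp$ and $\mathbb C^{G\setminus B}$. The compression of $\Delta$ to the first summand is positive semidefinite, and its compression to the second is $\Delta'$. The block between them has norm at most $h$. Hence $Q\Delta Q\succeq-3hI$, with at most one negative eigenvalue. Write

$$Q\Delta Q=W+E_1,\qquad W\succeq0,\qquad\|E_1\|_*\le3h.$$

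With $N_0=\Delta-\mathcal P\Delta$, set

$$E_2=\mathcal P\Delta-Q(\mathcal P\Delta)Q,\qquad N=N_0-QN_0Q .$$

The matrix $E_2$ has rank at most four and Frobenius norm at most $h$, so $\|E_2\|_*\le2h$. The matrix $N=\Pi N_0+N_0\Pi-\Pi N_0\Pi$ is purely imaginary and supported on $B\times B$. Taking $E=E_1+E_2$ gives the decomposition, and $\|W+E\|_*\le\rho$.

For (4.3), suppose $x'=x-x_B\ne0$, and define

$$Tv=v-\frac{x^*v}{\|x'\|^2}\,x',\qquad v\in\mathbb C^B.$$

Then $Tv\perp x$ and $\|T\|^2\le\|x\|^2/\|x'\|^2$. Consequently

$$0\preceq T^*\Delta T=N_B+T^*(W+E)T .$$

The negative part of $N$ therefore has trace at most $\rho\|T\|^2$. Since $\operatorname{tr}N=0$, the first inequality in (4.3) follows. The second follows from the first for even $n$, and from $N=0$ for odd $n$. ∎

### 4.3 A Single Random Measurement

**Lemma 4** *There is an absolute constant $\alpha\in(0,1)$ such that, in the setting of Lemma 3,*

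$$\mathbb P\big(|a^*\Delta a|\ge\alpha\rho\big)\ge\alpha .$$

*Proof* For Hermitian $K$ and fixed $\chi$, let $M_{jk}=\operatorname{Re}(\chi(j-k)K_{jk})$. Let $M^\circ$ be $M$ with its diagonal removed. Write the mask as $(\mathbf 1+\xi)/2$ with uniform signs $\xi_j$. By (3.3),

$$4a^*Ka=\big(\mathbf 1^TM\mathbf 1+\operatorname{tr}M\big)+2\xi^TM\mathbf 1+\xi^TM^\circ\xi. \tag{4.4}$$

The three terms are orthogonal in $L^2$. Thus

$$16\,\mathbb E_\xi(a^*Ka)^2\ge4\|M\mathbf 1\|^2+2\|M^\circ\|_F^2. \tag{4.5}$$

Take $K=\mathcal P\Delta$, and let $h_\circ$ be the Frobenius norm of its off-diagonal part. There are two cases.

Suppose $h_\circ\ge h/4$. The mean of $M_{jk}^2$ over $\chi$ is $|K_{jk}|^2/2$ if $j-k\notin G_2$. It is $|K_{jk}|^2$ otherwise, because $K_{jk}$ is then real. So $\|M^\circ\|_F^2$ is at most $h_\circ^2$ and has mean at least $h_\circ^2/2$. For at least a third of the characters, $\|M^\circ\|_F\ge h_\circ/2\ge h/8$.

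Suppose $h_\circ<h/4$. Parseval's identity in each row gives $\operatorname{avg}_\chi\|M^\circ\mathbf 1\|^2\le h_\circ^2$. Hence $\|M^\circ\mathbf 1\|\le h/2$ for at least three quarters of the characters. The diagonal of $K$ has norm at least $3h/4$, so $\|M\mathbf 1\|\ge h/4$ for these characters.

In either case, (4.5) and (F2) imply

$$\mathbb P\big(|a^*\Delta a|\ge h/64\big)\ge1/432 .$$

This proves the lemma when $h\ge10^{-6}\rho$.

If $h<10^{-6}\rho$, then $\operatorname{tr}W\ge\rho/2$. Apply (4.4) with $K=W$, for which $M\succeq0$. It gives $\mathbb E_\xi\,a^*Wa\ge\rho/8$ for every $\chi$. By (F2), $a^*Wa\ge\rho/16$ with probability at least $1/144$. Also $\mathbb E|a^*Ea|\le5h/2$, so $|a^*Ea|\ge\rho/32$ has probability below $10^{-4}$. Since $a^*Na=0$, the result follows. ∎

### 4.4 Exact and Stable Recovery

**Theorem 1** *There are absolute constants $C,c>0$ such that, if $L\ge C\log n$, the following statements hold with probability at least $1-e^{-cL}$, simultaneously for all $x\ne0$ and all $X\in\mathcal D_n$.*

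1. *At least $cm$ indices satisfy*
$$|\mathcal A(X-xx^*)_i|\ge c\,\gamma(x)\|X-xx^*\|_* .$$
2. *Suppose that $\mathcal A(X)$ and $\mathcal A(xx^*)$ differ in fewer than $cm$ entries. If $x$ is not ambiguous, then $X=xx^*$. If $x$ is ambiguous, then $X$ lies on the segment from $xx^*$ to $\bar x\bar x^*$.*

*Proof* Work on the event of Lemma 2 with $\delta=\alpha^5/(16e^2)$. Decompose $\Delta=X-xx^*$ by Lemma 3, and assume first that $\rho>0$.

Let $K=\alpha(W+E)/\rho$, with positive and negative parts $K_+,K_-\succeq0$. Then $\operatorname{tr}(K_++K_-)\le\alpha$. Define

$$g(v)=\big(e^{-v^*K_+v}-e^{-v^*K_-v}\big)^2\le\min\{1,(v^*Kv)^2\}.$$

By Lemma 4, $|a^*Ka|\ge\alpha^2$ with probability at least $\alpha$. By Markov's inequality, $a^*(K_++K_-)a>1$ with probability at most $\alpha/2$. Hence

$$\mathbb E\,g(a)\ge\tfrac\alpha2\,e^{-2}\alpha^4=8\delta .$$

Expand the square in $g$, and apply Lemma 2 to $2K_+$, $2K_-$ and $K_++K_-$. The mean of $g(a_i)$ over the $nL$ random measurements is at least $4\delta$. At least $2\delta nL\ge\delta m$ of them therefore satisfy $(a_i^*Ka_i)^2\ge2\delta$. For these indices,

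$$|\mathcal A(\Delta)_i|\ge\sqrt{2\delta}\,\rho. \tag{4.6}$$

This inequality is trivial if $\rho=0$. The first statement now follows from (4.3).

Under the hypothesis of the second statement, with $c\le\delta$, inequality (4.6) forces $\rho=0$. Thus $\Delta=N$. If $x\neq x_B$, then $N=0$ by (4.3).

If $x=x_B$, then $X+\bar X=xx^*+\bar x\bar x^*$. The ranges of $X$ and $N$ therefore lie in $\operatorname{span}\{x,\bar x\}$, which has a real orthonormal basis. If this space has dimension one, then $N=0$. If it has dimension two, the purely imaginary Hermitian matrices on it form a real line. Hence $X=(1-t)xx^*+t\bar x\bar x^*$ for a real $t$, and $X\succeq0$ forces $0\le t\le1$. ∎

Together with Section 3.2, this shows that both the order $\log n$ and the set of recovered signals are optimal. The second statement also permits missing data, such as a small region behind a beam stop.

For either cost, the first statement and (3.2) give an absolute $c_0\in(0,1)$ such that

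$$\|\mathcal A(X-xx^*)\|_w\ge c_0\,\gamma(x)\|X-xx^*\|_*. \tag{4.7}$$

A minimizer $\hat X$ of $H$ on $\mathcal D_n$ satisfies $\|\mathcal A(\hat X-xx^*)\|_w\le2\|\epsilon\|_w$. Therefore

$$\gamma(x)\|\hat X-xx^*\|_*\le2\|\epsilon\|_w/c_0 .$$

The factor $\gamma(x)$ in Theorem 1 cannot be improved. Let $x=u+x'$ be a unit vector, where $u$ is supported on a coset, $u\perp\bar u$, and $x'$ is supported elsewhere with $\|x'\|^2\le1/2$. Put $y=u/\sqrt2+\sqrt2x'$ and $X=yy^*+\frac12\bar u\bar u^*$. Then

$$X-xx^*=\tfrac12(\bar u\bar u^*-uu^*)+x'x'^* .$$

This matrix has trace norm one, but its mean absolute measurement is at most $\|x'\|^2=\gamma(x)$.

## 5 The Low-rank Cost Surface

### 5.1 Stationary Points

A *second-order stationary point* of $F_p$ is a matrix $Y\in\mathbb C^{n\times p}$ at which the gradient vanishes and the real Hessian is positive semidefinite. Every local minimizer is such a point. Put

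$$r_i=\|a_i^*Y\|^2-b_i,\qquad S=\operatorname{grad}H(YY^*)=\operatorname{avg}_i w_ir_ia_ia_i^* .$$

The gradient of $F_p$ is $2SY$. Its second derivative along $V$ is

$$\operatorname{avg}_iw_i\big[4(\operatorname{Re}a_i^*VY^*a_i)^2+2r_i\|a_i^*V\|^2\big].$$

Adding the values for $V$ and $\sqrt{-1}\,V$ shows that a second-order stationary point satisfies

$$SY=0,\qquad\operatorname{avg}_iw_i\big[|a_i^*VY^*a_i|^2+r_i\|a_i^*V\|^2\big]\ge0\quad\text{for all }V. \tag{5.1}$$

The only further assumption on the noise is

$$\operatorname{avg}_\chi b_{l\chi}\le2\|x\|^2\qquad(0\le l\le L). \tag{5.2}$$

Exact data satisfy it by (3.1).

For the unweighted cost, the largest intensities must be removed from (5.1). This is possible because small sets of measurement vectors are well separated from linear dependence. Set $\omega_i=L$ for measurements from the open mask and $\omega_i=1$ otherwise. For an index set $\mathcal I$, let $Z_{\mathcal I}$ have rows $a_i^*$, $i\in\mathcal I$. The following lemma is proved in Appendix A.

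**Lemma 5** *There is an absolute $c_1>0$ such that, with probability at least $1-m^{-10}$, every $\mathcal I$ with $\sum_{i\in\mathcal I}\omega_i\le c_1n/\log^3m$ satisfies*

$$Z_{\mathcal I}Z_{\mathcal I}^*\succeq c_1n\operatorname{Diag}(1/\omega_i)_{i\in\mathcal I}.$$

The weighted case of the next lemma is the argument of [McR25]. The projections used in the unweighted case adapt test directions from the synchronization literature [BBV16, MB24].

**Lemma 6** *Assume (5.2). Let $Y$ be a second-order stationary point of $F_p$ with $p\ge2$, and put $\tau=\|Y\|_F^2+2\|x\|^2$. Then*

$$S\succeq-\frac{\Lambda\tau}{p}\,I .$$

*Here $\Lambda=1$ for the weighted cost. For the unweighted cost, $\Lambda=CL^2\log^3m$ on the event of Lemma 5.*

*Proof* Fix $u\in\mathbb C^G$ and write $u_i=a_i^*u$. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb C^p$.

For the weighted cost, use $V=ue_k^T$ in (5.1) and sum over $k$. Since $\|a_i^*Y\|^2=r_i+b_i$ and $w_ib_i\le b_{\rm av}\le\tau$,

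$$(p+1)u^*Su\ge-\operatorname{avg}_iw_ib_i|u_i|^2\ge-\tau\|u\|^2 .$$

For the unweighted cost, set

$$t_i=\|a_i^*Y\|^2+b_i,\qquad T=\frac{2L\tau\log^3m}{c_1},\qquad\mathcal I=\{i:t_i>T\}.$$

By (3.1) and (5.2), $\sum_i\omega_it_i\le2Ln\tau$. Lemma 5 therefore applies to $\mathcal I$.

For $i\in\mathcal I$, choose a rank-one orthogonal projector $P_i$ on $\mathbb C^p$ whose range contains $Y^*a_i$. Let $R_k$ have rows $u_ie_k^TP_i$, $i\in\mathcal I$, and define

$$\Gamma_k=Z_{\mathcal I}^*(Z_{\mathcal I}Z_{\mathcal I}^*)^{-1}R_k,\qquad V_k=ue_k^T-\Gamma_k .$$

If $\mathcal I$ is empty, take $\Gamma_k=0$. For $i\in\mathcal I$ one has $a_i^*V_k=u_ie_k^T(I-P_i)$, so

$$a_i^*V_kY^*a_i=0,\qquad\sum_k\|a_i^*V_k\|^2=(p-1)|u_i|^2. \tag{5.3}$$

Lemma 5 and (3.1) give

$$\sum_k\|\Gamma_k\|_F^2\le\frac1{c_1n}\sum_{i\in\mathcal I}\omega_i|u_i|^2\le\frac{2L}{c_1}\|u\|^2. \tag{5.4}$$

Because $\operatorname{tr}P_i=1$, the vector $u'=\sum_k\Gamma_ke_k$ is the orthogonal projection of $u$ onto the range of $Z_{\mathcal I}^*$. In particular, $\|u'\|\le\|u\|$.

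Put $g_i=\sum_k\|a_i^*\Gamma_k\|^2$. For $i\notin\mathcal I$, one has $|r_i|\le T$ and

$$\sum_k\|a_i^*V_k\|^2=p|u_i|^2-2\operatorname{Re}(\bar u_i\,a_i^*u')+g_i,\qquad\sum_k|a_i^*V_kY^*a_i|^2\le2T(|u_i|^2+g_i).$$

Sum (5.1) over $V_1,\dots,V_p$. Using (5.3), and then (3.1) and (5.4), gives

$$\begin{aligned}0&\le(p-1)u^*Su+T\operatorname{avg}_i\big[3|u_i|^2+2|u_i||a_i^*u'|+3g_i\big]\\&\le(p-1)u^*Su+T(5+6L/c_1)\|u\|^2 .\end{aligned}$$

This is the required bound. ∎

### 5.2 Global Optimality

**Theorem 2** *There are absolute constants $C,c>0$ such that, if $L\ge C\log n$, the following holds with probability at least $1-e^{-cL}-m^{-10}$. Let $x$ be any signal with $\gamma(x)>0$, and let $b=\mathcal A(xx^*)+\epsilon$ be any nonnegative, nonzero data satisfying (5.2). Suppose that*

$$p\ge\frac{C}{\gamma(x)^2}\quad\text{for the weighted cost},\qquad p\ge\frac{CL^2\log^3m}{\gamma(x)^2}\quad\text{for the unweighted cost}.$$

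*Then every second-order stationary point $Y$ of $F_p$ satisfies*

$$\|YY^*-xx^*\|_*\le\frac{C}{\gamma(x)}\|\epsilon\|_w .$$

*In particular, $YY^*=xx^*$ when the data are exact.*

*Proof* Work on the events of Theorem 1 and Lemma 5. Put $\Delta=YY^*-xx^*$. Let $P$ be the orthogonal projector onto the range of $Y$, and let $u=(I-P)x$.

Since $(I-P)\Delta=-ux^*$,

$$\|u\|^2\le\|u\|\|x\|\le\|\Delta\|_* .$$

Also $\tau\le\|\Delta\|_*+3\|x\|^2$. Hence $\tau\|u\|^2\le4\|\Delta\|_*^2$.

The equation $SY=0$ gives $\operatorname{tr}(S\Delta)=-u^*Su$. Since $\mathcal A(\Delta)=r+\epsilon$, Lemma 6 yields

$$\|\mathcal A(\Delta)\|_w^2=-u^*Su+\operatorname{avg}_iw_i\epsilon_i\mathcal A(\Delta)_i\le\frac{4\Lambda}p\|\Delta\|_*^2+\|\epsilon\|_w\|\mathcal A(\Delta)\|_w .$$

If $p\ge8\Lambda/(c_0\gamma(x))^2$, then (4.7) bounds the first term on the right by $\frac12\|\mathcal A(\Delta)\|_w^2$. Thus $\|\mathcal A(\Delta)\|_w\le2\|\epsilon\|_w$. A second use of (4.7) completes the proof. ∎

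For exact data and these values of $p$, any iteration converging to a second-order stationary point has a rank-one limit and recovers $x$. This is the behavior on which the rank reduction of [HGZ15] relies.

### 5.3 The Riemannian Hessian at Rank One

Once the rank is one, the iteration takes place on $\mathbb C^G\setminus\{0\}$ modulo global phase, with the quotient Euclidean metric. The horizontal space at $x$ is $\{\eta:\operatorname{Im}x^*\eta=0\}$. For exact data, the Riemannian Hessian at the solution is the quadratic form

$$q(\eta)=\|\mathcal A(x\eta^*+\eta x^*)\|_w^2$$

on this space. Its condition number is the ratio of its extreme eigenvalues.

**Theorem 3** *If $L\ge C\log n$, then with probability at least $1-e^{-cL}$ the following statements hold for all $x\neq0$ with exact data.*

1. *For the weighted cost and $\gamma(x)>0$, the condition number is at most $C/\gamma(x)^2$.*
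2. *For the unweighted cost, if $\operatorname{Re}x_j\ge0$ for all $j$, the condition number is at least $n\beta^2/256$, where*
$$\beta=\frac{(\sum_j\operatorname{Re}x_j)^2}{n\|x\|^2}.$$

*Proof* For the weighted cost,

$$q(\eta)\le4\operatorname{avg}_iw_ib_i|a_i^*\eta|^2\le4\|x\|^2\|\eta\|^2 .$$

Apply (4.7) to $X=(x+t\eta)(x+t\eta)^*$ and let $t\to0$. For horizontal $\eta$, this gives

$$q(\eta)\ge c_0^2\gamma(x)^2\|x\eta^*+\eta x^*\|_F^2\ge2c_0^2\gamma(x)^2\|x\|^2\|\eta\|^2 .$$

The first statement follows.

For the unweighted cost, the trace of $q$ on the real space $\mathbb C^G$ is $4\operatorname{avg}_ib_i\|a_i\|^2\le4n\|x\|^2$. The horizontal space has dimension $2n-1\ge n$, so the smallest eigenvalue there is at most $4\|x\|^2$. The direction $\eta=x$ shows that the largest is at least $4\operatorname{avg}_ib_i^2/\|x\|^2$.

Except with probability $ne^{-L/8}$, every pixel is open in at least a quarter of the masks. Keeping only the trivial character and using Jensen's inequality gives

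$$\operatorname{avg}_ib_i^2\ge\frac1n\Big|\sum_j(\operatorname{avg}_ld_{lj})x_j\Big|^4\ge\frac{n\beta^2}{256}\|x\|^4 .$$

The second statement follows. ∎

For a nonnegative image, $\beta$ is the share of the energy at frequency zero. The unweighted cost can therefore be badly conditioned even when it has no spurious minimizers, and the lower bound does not improve with more masks. This is consistent with the slow convergence reported in [HGZ15, Table 6]. The weights remove this source of ill-conditioning at the price of one entrywise multiplication per evaluation.

## 6 Conclusion

With high probability, one draw of $O(\log n)$ binary masks lets PhaseLift recover every signal that real masks can identify. For signals with $\gamma(x)$ bounded below and exact data, the factored problem has no spurious second-order stationary points with a constant number of columns for the weighted cost, or with $O(\log^5n)$ columns for the unweighted cost.

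The constants are absolute but large, so the theorems do not certify the small values of $L$ and $p$ used in [HGZ15]. They also do not cover rank reductions made far from a stationary point. It remains open whether a constant $p$ suffices for the unweighted cost, and whether $p$ must grow as $\gamma(x)\to0$.

## A Proof of Lemma 5

The proof applies Maurey's empirical method one scale at a time, as in work on restricted isometries [RV08, HR16].

The vectors $d^{(j)}=(d_{lj})_{l=0}^L$, $j\in G$, are independent and identically distributed. Define a Hilbert norm on $\mathbb C^{L+1}$ by

$$|v|_d^2=\mathbb E|d^{(j)}\cdot v|^2=\Big|v_0+\frac12\sum_{l\ge1}v_l\Big|^2+\frac14\sum_{l\ge1}|v_l|^2 .$$

By the Cauchy–Schwarz inequality, $|v_0|^2/L+\sum_{l\ge1}|v_l|^2\le6|v|_d^2$.

For $y\in\mathbb C^m$, let $f_y(j)\in\mathbb C^{L+1}$ have entries $\sum_\chi y_{l\chi}\overline{\chi(j)}$. Then

$$\Big\|\sum_iy_ia_i\Big\|^2=\sum_j|d^{(j)}\cdot f_y(j)|^2,\qquad\sum_j|f_y(j)|_d^2\ge\frac n6\sum_i\frac{|y_i|^2}{\omega_i}. \tag{A.1}$$

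Call a coordinate vector multiplied by $\pm1$ or $\pm\sqrt{-1}$ an *atom*. There are $4m$ atoms. Each atom $y$ satisfies $|f_y(j)|_d\le1$ and $|d^{(j)}\cdot f_y(j)|\le1$.

For each power of two $\lambda\in[1/m,1]$, let $M_\lambda=\lceil400\lambda^{-2}\log m\rceil$. Let $\mathcal C_\lambda$ be the set of averages of $M_\lambda$ atoms. It has at most $(4m)^{M_\lambda}$ elements.

*Step 1: the finite sets.* Fix $y'\in\mathcal C_\lambda$, and let $k$ be the number of pixels with $|f_{y'}(j)|_d\ge\lambda$. Let $k'$ count those among them with $|d^{(j)}\cdot f_{y'}(j)|\ge\lambda/2$. Independence and (F2) give $\mathbb Ee^{-k'}\le e^{-k/32}$. Hence

$$k'\ge k/32-2M_\lambda\log(4m) \tag{A.2}$$

fails with probability at most $(4m)^{-2M_\lambda}$. By a union bound, (A.2) holds for all $\lambda$ and all $y'\in\mathcal C_\lambda$ with probability at least $1-m^{-10}$. Fix masks with this property.

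*Step 2: approximation.* Suppose $\sum_i(|\operatorname{Re}y_i|+|\operatorname{Im}y_i|)=1$, so that $y$ is a convex combination of atoms. Let $y'$ be the average of $M_\lambda$ independent samples from this combination.

The average of $M$ independent centered Hilbert-space vectors of norm at most two has norm above $t$ with probability at most $2e^{-Mt^2/8}$ [Pin94]. Since $4n\,e^{-M_\lambda\lambda^2/128}<1$, some $y'\in\mathcal C_\lambda$ satisfies

$$|f_{y-y'}(j)|_d\le\lambda/4,\qquad|d^{(j)}\cdot f_{y-y'}(j)|\le\lambda/4\qquad\text{for all }j.$$

Together with (A.2), this gives

$$\#\{j:|d^{(j)}\cdot f_y(j)|\ge\lambda/4\}\ge\frac1{32}\#\{j:|f_y(j)|_d\ge2\lambda\}-C\lambda^{-2}\log^2m. \tag{A.3}$$

*Step 3: summing the scales.* For $t\ge0$, the sum of $\lambda^2$ over the scales $\lambda\le4t$ is at most $22t^2$. For $0\le t\le1$, the sum over the scales $\lambda\le t/2$ is at least $t^2/16-m^{-2}$.

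Multiply (A.3) by $\lambda^2$ and sum over the $O(\log m)$ scales. By (A.1) and homogeneity, every $y\in\mathbb C^m$ satisfies

$$\Big\|\sum_iy_ia_i\Big\|^2\ge cn\sum_i\frac{|y_i|^2}{\omega_i}-C\log^3m\,\Big(\sum_i|y_i|\Big)^2 .$$

If $y$ is supported on $\mathcal I$, then

$$\Big(\sum_i|y_i|\Big)^2\le\Big(\sum_{i\in\mathcal I}\omega_i\Big)\sum_i\frac{|y_i|^2}{\omega_i}.$$

Choosing $c_1$ with $c-Cc_1\ge c_1$ completes the proof. ∎
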